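# Permissive planning with failure reports: logarithmic dependence on schema probability in monitored domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A permissive planner searches for a plan schema that works when executed. DeJong and Bennett proved that the search needs a number of problems polynomial in $1/p_{\min}$, where $p_{\min}$ is the least probability with which a schema is generated. This probability can be exponentially small in the length of a plan, and it is zero for continuously distributed parameters. We extend their theorem to *monitored* domains. There a plan is a path of $n$ actions through a graph with at most $m$ states per step and $m$ actions per state. The outcome of an action depends only on the problem, the action and its own argument, and an execution reports the first action to fail. Failures may be arbitrarily correlated.

Let $p$ be the probability of generating some adequate schema, and let $R$ be the ratio of the permitted loss of adequacy to the tolerance. If the generator can be rerun on a problem, then $m^{O(n^{2/3}(R\ln 2R)^{1/3})}$ problems suffice, times a factor polynomial in $\ln(1/p)$ and the remaining parameters. Real-valued arguments only enlarge the base, provided that each has an interval of working values and a failure tells on which side it missed. With one state per step the bound becomes $(nm)^{O(\sqrt{nR\ln 2R})}$. For $m\ge n^2$ and small enough tolerance we prove a lower bound of $m^{\Omega(\min\{n,\sqrt{nR}\})}$. The bounds concern problems and executions, not running time.

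*Keywords:* Planning; Learning; Uncertainty; Sample complexity; Failure diagnosis; Planning bias

## 1. Introduction

We want to know how much a planner can learn from one failed plan. The main theorem of DeJong and Bennett [4, Theorem 13] uses a failure only as evidence against the schema that produced it. Their algorithm, SSPP, tests schemata one at a time and consumes a number of problems quadratic in $1/p_{\min}$. They point out that real-valued parameters fall outside this theorem. Their robot copes by diagnosing failures, but they prove no guarantee for that method.

Consider sending a van across a hilly town. A schema chooses a route and a speed for each street. The map says that every route works. In reality the van may stall on a slope or skid at a bend, depending on ice and load, which the planner cannot see. There are exponentially many routes and a continuum of speeds, so testing schemata separately is hopeless. Yet a failed trip tells us where the van stopped and whether it was too slow or too fast. This ought to count against other schemata that use the same street. The difficulty is that the trip reveals nothing about later streets, and one cold morning affects many streets at once.

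Earlier work suggests three approaches.

The first regards each schema as an arm of a bandit. Algorithms for infinitely many arms [1,7] reduce the dependence on $1/p_{\min}$ to nearly linear, which is optimal for unrelated arms. They would still try the routes one by one.

The second assumes that actions fail independently, as in cascading bandits [8,13]. Each street can then be rated separately. The cold morning violates this assumption.

The third allows a hidden state with a small number $M$ of values. Kwon et al. [10] learn such latent Markov decision processes with a sample complexity exponential in $M$, and that dependence is necessary [9]. The possible patterns of ice are far too numerous for this bound to help.

We assume neither independence nor a small hidden state. We assume instead the monitoring just described. Our learner draws a few *anchor* plans from the schemata it has not yet rejected, and executes small modifications of them. The reports give an approximate lower bound on the loss of every remaining schema, including those that resemble no anchor. These lower bounds are nearly exact on average, so each round rejects a definite fraction of the remaining schemata or ends the search.

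Theorem 9 is the main result. In monitored domains it gives the guarantee of SSPP with only polylogarithmic dependence on the generation probability. It permits arbitrary transition graphs, problem-dependent schemata and real-valued arguments. The price is a factor that grows with plan length, but subexponentially at any fixed tolerance. Theorem 4 shows that such a factor is unavoidable, and the two theorems locate, within a logarithm, the tolerance at which growth becomes exponential.

Several ingredients have earlier sources. Splicing tested policies is used in [10]. Approximating a conjunction of $n$ events from about $\sqrt n$ at a time goes back to Linial and Nisan [11]. Our extrapolation follows the complex-analytic method of [2,12], and the symmetry argument for anchors is a form of the sampling lemma [6]. The decoys in the lower bound adapt the construction of [9].

## 2. A model of monitored execution

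A problem has a *description*, which the planner sees, and a *hidden part*, which it does not. Problems are drawn independently from an unknown distribution. At most one plan may be executed on each.

**Definition 1.** A domain is *$(n,m)$-monitored*, for $n\ge1$ and $m\ge2$, if every problem has the following form.

- The description determines a directed graph with layers $0,\dots,n$. There is one start state and one goal state, at most $m$ states per layer, and at most $m$ edges, called actions, leaving each state. A *plan* is a path from start to goal with a real argument on each edge. Every plan may be executed.
- The hidden part assigns to each edge a nondecreasing *verdict* function from the reals to $\{\mathrm{low}<\mathrm{ok}<\mathrm{high}\}$.
- Execution halts at the first action whose verdict is not ok, and reports that step and its verdict. If there is no such action, the goal is achieved.

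The domain is *discrete* if all arguments are fixed at $0$. It is *serial* if every layer has one state.

Shorter plans can be padded with null actions. An action that cannot work has the constant verdict low, so in a discrete domain a report need only name the failing step. The joint distribution of the verdicts is unrestricted. The substantive restriction is that a verdict does not depend on how its edge was reached.

## 3. Adequacy and the supply of schemata

A *schema* maps a description to a plan or to the refusal $\Lambda$. As in [4], it earns $\alpha$ for a success, $\beta$ for a refusal and $\gamma$ for a failure, where $\gamma\le\beta\le0<\alpha$. Its *adequacy* is its expected reward. We are given a threshold $T_a\in(\beta,\alpha)$, a tolerance $\varepsilon>0$ and a confidence parameter $\delta\in(0,1)$.

**Definition 2.** A procedure performs *single-schema permissive planning* if it returns a schema or $\Lambda$, and with probability at least $1-\delta$:

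- any schema it returns has adequacy at least $T_a-\varepsilon$;
- it returns a schema if the bias space contains one of adequacy at least $T_a+\varepsilon$.

Its *sample complexity* is the maximum number of problems it draws.

This is the task of [4, Definitions 5 and 12]. We rescale so that $\alpha-\gamma=1$. The *loss* $\ell(\sigma)\in[0,1]$ of a schema $\sigma$ is $\alpha$ minus its adequacy. Put

$$\tau=\alpha-T_a,\qquad R=\frac{\tau}{\varepsilon},\qquad \Theta=\frac{T_a-\beta}{\alpha-\beta}.$$

If $R<1$, no schema reaches $T_a+\varepsilon$ and $\Lambda$ is a correct answer. We therefore assume $R\ge1$.

Schemata come from a randomized generator, such as an explanation-based learner. It may be called repeatedly on one description, with independent results.

**Definition 3.** The generator has *yield $p$* if the following holds whenever some schema has adequacy at least $T_a+\varepsilon$. There is a set of problems, of probability at least $\Theta$, on each of which a call returns some schema of adequacy at least $T_a$ with probability at least $p$.

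The hypotheses of [4] give yield $p_{\min}$, by Lemmas 9 and 10 of that paper. Yield is a weaker requirement, since it concerns the adequate schemata collectively.

For example, suppose that a schema is a skeleton together with $q$ parameters drawn uniformly from $[0,1]$, and that the skeleton determines applicability. Let each applicable skeleton be generated with probability at least $p_0$, and let adequacy be $\Gamma$-Lipschitz in the parameters for the maximum norm. Then $p_{\min}=0$, but the yield is at least $p_0\min\{1,\varepsilon/\Gamma\}^q$.

## 4. What failure reports cannot do

One might hope that reports make the sample complexity polynomial in the plan length. They do not, even in the simplest monitored domains.

**Theorem 4.** *There are absolute constants $c,R_0>0$ with the following property. Let $n,m\ge2$, $R\ge R_0$ and $\varepsilon\le(T_a-\gamma)/8$. Suppose that a procedure performs single-schema permissive planning with sample complexity $N$ in all discrete serial $(n,m)$-monitored domains with $p_{\min}=m^{-n}$. Then*

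*(a) $N+1\ge(1-\delta)\,m^{\min\{n-1,\lfloor R/8\rfloor-2\}}$;*

*(b) if $m\ge n^2$, then $N+1\ge(1-\delta)\,m^{c\min\{n,\sqrt{nR}\}}$.*

The proofs are in Appendix A. The idea is to plant a good plan and hide it twice. Decoy hidden states make the early reports independent of the plan executed. A cancellation then makes the final outcome independent of it too, unless it agrees with the planted plan in many places. Part (a) needs only decoys and is essentially the bound of [9]. Part (b) needs the following cancellation, in which $\nabla f(b)=f(b)-f(b+1)$.

**Lemma 5.** *There are absolute constants $c_0\in(0,1)$ and $A_0\ge2$ such that, for integers $A_0\le A\le n'$ and $d=\lfloor c_0\sqrt{An'}\rfloor$, there are reals $\lambda_0,\dots,\lambda_{n'}$ with*

$$\sum_b\lambda_bf(b)=\nabla^Af(0)\quad\text{for all polynomials } f \text{ of degree at most } d,\tag{1}$$

$$|\lambda_0|\le\tfrac14,\qquad \sum_b|\lambda_b|\le\tfrac12,\qquad \sum_b(b+1)|\lambda_b|\le1.\tag{2}$$

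## 5. With failure reports, rare schemata can be found

Fix a block length $B$, to be chosen later, and set

$$k=\lceil n/B\rceil,\quad s=\lceil40R\rceil,\quad g=\lceil160n/\varepsilon\rceil,\quad D=\min\bigl\{k,\lceil25\sqrt{ks\ln 2s}\,\rceil\bigr\}.$$

The learner keeps a finite list $S$ of schemata, the *survivors*.

### 5.1. Menus, checkpoints and anchors

We describe the experiment performed on one problem. Only survivors that offer a plan take part. If there are none, nothing is executed.

*Menus.* Suppose that $N_e$ survivors use the edge $e$. Sort their arguments, and keep the first, every $\lceil N_e/g\rceil$th one after it, and the last. This *menu* has at most $g+1$ values. Fewer than $N_e/g$ proposed arguments lie strictly between two consecutive menu values. For a proposed argument $a$, let $a^-\le a\le a^+$ be the nearest menu values. A survivor's *rounded plan* uses $a^-$ at every step.

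*Checkpoints.* Cut the steps into $k$ consecutive blocks of at most $B$ steps. The *checkpoints* of a plan are the $k-1$ states at which it passes between blocks. Group the survivors by their checkpoints. Within a group, any block of one plan may be substituted for that of another.

*Anchors.* From each group draw $s$ survivors independently and uniformly. Their rounded plans are the anchors of the group. Let $\mathcal Q$ consist of all plans with menu arguments that have the checkpoints of some anchor and differ from it in at most $D$ blocks.

The experiment executes one uniformly random member of $\mathcal Q$.

### 5.2. Charging a schema for its failures

Fix the problem, a survivor $\sigma$ that offers a plan, and the anchors of its group. Let $y_i$ be $1$ if every action in block $i$ of the rounded plan of $\sigma$ is ok, and $0$ otherwise. Define $t_i^j$ in the same way for anchor $j$.

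We also need a witness that the unrounded plan fails. Let $v_i=1$ if $y_i=0$ and, at the first failing action of that block, either $a^-$ is high or $a^+$ is low. Otherwise let $v_i=0$. By monotonicity, $v_i=1$ implies that $\sigma$ itself fails.

Put $\rho=1/(4s)$. For $J\subseteq\{1,\dots,s\}$ define

$$h_i(J)=\prod_{l<i}\Bigl(y_l+\rho\sum_{j\in J}(t_l^j-y_l)\Bigr),\qquad Z=\sum_{i=1}^kv_i\sum_{J\ne\emptyset}(-1)^{|J|+1}h_i(J).$$

Here $h_i(J)$ is the chance of reaching block $i$ when each block of the rounded plan is independently handed to each anchor in $J$ with probability $\rho$. The next lemma says that $Z$ counts essentially the first failure and no other.

**Lemma 6.** *Let $i_1$ be the first index with $y_{i_1}=0$. Then $|Z-v_{i_1}\chi|\le1/(2s)$ for some $\chi\in[0,1]$. Moreover, $\chi=1$ if some anchor is ok in all blocks before $i_1$.*

The plans behind $Z$ consist mostly of blocks of $\sigma$, so they need not lie in $\mathcal Q$. We reach them by extrapolating from plans that consist mostly of blocks of an anchor.

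**Lemma 7.** *Suppose that $D<k$. There are reals $w_0,\dots,w_{D-1}$, depending only on $k$ and $s$, with $\sum_r|w_r|\binom kr2^r\le e^D/s$ and the following property. Let $G(z)=\sum_rG_r(1-z)^r$ be a real polynomial such that $|G_r|\le k2^s\binom kr$ and*

$$|(1-z)^2G(z)|\le4(1+|z|)^s\quad\text{whenever } |z-\tfrac12|=\tfrac12.$$

*Then $\bigl|G(\rho)-\sum_{r<D}w_rG_r\bigr|\le1/(2s^2)$.*

Let $\nu=m$ in a discrete domain and $\nu=m(g+1)$ otherwise. Put

$$\eta=\frac1{40R},\qquad U=m^{k-1}\,s\binom kD\nu^{BD}\,Be^{2D},$$

omitting the factor $m^{k-1}$ in a serial domain.

**Lemma 8.** *From one experiment on a fresh problem, the learner can compute for every $\sigma\in S$ a number $X_\sigma\in[-U,U]$. The charges $c(\sigma)=\mathbb E X_\sigma$ satisfy*

*(a) $c(\sigma)\le(1+\eta)\ell(\sigma)$ for every $\sigma\in S$;*

*(b) $\bar c\ge(1-2\eta)\bar\ell-\varepsilon/40$, where bars denote averages over $S$.*

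Part (a) protects every adequate schema, however unlike the other survivors it is. Part (b) ensures progress as long as the survivors are inadequate on average.

### 5.3. The algorithm

**Algorithm REFUTE.**

```
Draw ⌈ln(8/δ)/Θ⌉ problems
Call the generator ⌈ln(8/δ)/p⌉ times on each
Set S = the list of schemata returned
Set P = the number of calls
Set K = 1 + ⌊40 ln(P)/ε⌋
Set N1 = ⌈2 (40U/ε)² ln(8PK/δ)⌉
LOOP
    IF S is empty THEN Exit with Λ
    Perform the experiment on N1 fresh problems
    Set S' = the members σ of S whose mean X_σ exceeds τ + ε/20
    IF |S'| < ε|S|/40 THEN leave the loop ELSE remove S' from S
END LOOP
Draw h = ⌈6 ln(4/δ)/ε⌉ members of S independently and uniformly
Measure the loss of each on ⌈8 ln(8h/δ)/ε²⌉ fresh problems
Exit with one whose measured loss is at most τ + 3ε/4,
    or with Λ if there is none
```

**Theorem 9.** *Consider an $(n,m)$-monitored domain and a generator of yield $p$, with $R\ge1$. Let $L=R\ln2R$. Let $\mu=m$ if the domain is discrete and $\mu=mn/\varepsilon$ otherwise. With a suitable block length, REFUTE performs single-schema permissive planning with sample complexity*

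$$O\left(\frac1\Theta\ln\frac2\delta+\frac H{\varepsilon^5}\ln^2\frac2{p\,\Theta\,\varepsilon\,\delta}\right).$$

*Here, for an absolute constant $C$,*

$$H=\mu^{\,C\min\{n,\ n^{2/3}L^{1/3}\}}.$$

*In a serial domain we may instead take*

$$H=(n\mu)^{C\min\{n,\ \sqrt{nL}\}}.$$

### 5.4. Consequences

Every task covered by [4, Theorem 13] is a discrete monitored domain with $n=1$ and $m=\max\{2,\lceil1/p_{\min}\rceil\}$: take each whole plan as one action. Theorem 9 therefore contains that tractability result, though with a larger polynomial.

For any fixed $n$, the bound is polynomial in $m$, $1/\varepsilon$, $1/\Theta$, $\ln(1/\delta)$ and $\ln(1/p)$. In the example of Section 3, it is thus polynomial in the number $q$ of real parameters and in $\ln\Gamma$. For long plans we obtain the following.

**Corollary 10.** *Fix $\alpha,\beta,\gamma,T_a$ and $\delta$. Consider the optimal sample complexity over discrete $(n,m)$-monitored domains with yield $m^{-n}$.*

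*(a) As $n\to\infty$, it is $m^{o(n)}$ if $R\ln2R=o(n)$, and $m^{\Omega(n)}$ if $R=\Omega(n)$.*

*(b) Restrict to serial domains with $n\ge2$, $m\ge n^2$ and sufficiently small $\varepsilon$. Then it is at least $\Omega\bigl(m^{c\min\{n,\sqrt{n/\varepsilon}\}}\bigr)-1$ and at most $\varepsilon^{-O(1)}m^{O(\min\{n,\sqrt{(n/\varepsilon)\ln(1/\varepsilon)}\})}$, for a constant $c>0$.*

In this setting, testing schemata separately costs $m^{\Omega(n)}$ at every tolerance.

## 6. Summary and conclusions

We have extended the tractability theorem for single-schema permissive planning to domains whose executions report their first failure. The guarantee on the returned schema is unchanged, and so is the freedom from assumptions on the problem distribution. The polynomial dependence on $1/p_{\min}$ is replaced by a squared logarithm of the inverse yield, times a factor set by the size of the plans.

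The result has three strengths. (1) It covers real-valued arguments using only qualitative diagnoses. (2) It allows any transition graph and any correlation among failures. (3) For discrete domains with yield $m^{-n}$, it identifies within a logarithmic factor the tolerance at which subexponential learning ceases to be possible.

It also has limits. (1) An action's verdict must not depend on earlier arguments or on the route taken. Interacting choices must be merged into one action or recorded in the state. (2) REFUTE still generates and scores at least $1/p$ schemata, so it saves executions rather than computation. When $H$ exceeds $1/p$, separate testing is preferable. (3) The bounds do not meet exactly. For serial domains with $m\ge n^2$ their exponents differ by a factor of order $\sqrt{\ln 2R}$. For general graphs at fixed tolerance, the exponent lies between order $\sqrt n$ and order $n^{2/3}$, and we do not know its true value.

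## Appendix A. Proofs of lemmas and theorems

### Proof of Lemma 5

We use the theorem of Coppersmith and Rivlin [3]. There are absolute constants $a_1,a_2>0$ such that a real polynomial of degree at most $d\le M$, bounded by $1$ in absolute value at $0,1,\dots,M$, is bounded by $a_1e^{a_2d^2/M}$ on $[0,M]$.

Let $q$ be real, of degree less than $d$, with $|q|\le1$ at $1,\dots,n'$. Then $|q|\le a_1e^{2a_2c_0^2A}$ on $[1,n']$.

For complex $z$ put $\xi=(2z-n'-1)/(n'-1)$. Bernstein's growth inequality bounds $|q(z)|$ by the maximum on $[1,n']$ times $(|\xi|+|\xi^2-1|^{1/2})^d$. If $|z|=3A$, then $|\xi+1|\le\theta$, where $\theta=16A/n'\le16$. Hence

$$|\xi|+|\xi^2-1|^{1/2}\le1+\theta+\sqrt{18\theta}\le e^{9\sqrt\theta}.$$

Choose $c_0$ with $2a_2c_0^2+36c_0\le1/4$. Then $|q(z)|\le a_1e^{A/4}$ on $|z|=3A$. For $f(b)=bq(b)$, the residue theorem gives

$$|\nabla^Af(0)|=\left|\frac{A!}{2\pi i}\oint_{|z|=3A}\frac{q(z)\,dz}{(z-1)\cdots(z-A)}\right|\le3A\,2^{-A}a_1e^{A/4}.$$

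This is at most $1/4$ once $A\ge A_0$.

By the Hahn–Banach theorem there are reals $e_1,\dots,e_{n'}$, with $\sum|e_b|\le1/4$, such that $\nabla^A[bq(b)](0)=\sum_be_bq(b)$ for every $q$ of degree less than $d$. Set $\lambda_b=e_b/b$ for $b\ge1$ and $\lambda_0=-\sum_{b\ge1}\lambda_b$. These satisfy (2). Writing a general $f$ as $f(0)+bq(b)$ gives (1). □

### Proof of Theorem 4

Let $A=\min\{n-1,\lfloor R/8\rfloor-2\}$ and $R_0=8(A_0+6)$. Suppose that $A\le n'\le n-1$, that $d<n'$, and that $(\lambda_b)$ satisfies (1) and (2). We show that

$$N+1\ge(1-\delta)\,m^{d+1}\Big/\binom{n'}{d+1}.\tag{A.1}$$

All problems have the same description, with actions $1,\dots,m$ at each step. The schemata are the $m^n$ plans, and the generator returns a uniformly random one. The distribution of the hidden part depends on a vector $u\in\{1,\dots,m\}^{n'}$. Every failure has verdict low.

*Families.* A family is specified by a set $I\subseteq\{1,\dots,n'\}$, sets of actions $V_i$ for $i\in I$, a sign, and a weight $w$. It has $|I|+1$ members, which are hidden states of probability $w$ each.

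- The *leader* accepts exactly $V_i$ at each step $i\in I$.
- For each $l\in I$, *decoy $l$* accepts exactly the complement of $V_l$ at step $l$, and exactly $V_i$ at each later step $i\in I$.

At all other steps before $n$, every action is accepted. At step $n$, the leader accepts everything if the sign is positive and nothing if it is negative. A decoy accepts everything or nothing according to a hidden fair coin.

Fix a plan. By induction, on arrival at $i\in I$ all decoys $l\ge i$ are still running, and so is exactly one other member. That member and decoy $i$ accept complementary sets, so exactly one of them halts at $i$. The family therefore contributes $w$ to the probability of halting at $i$, whatever the plan.

Exactly one member reaches step $n$. It is the leader precisely when the plan uses $V_i$ at every $i\in I$. The family's contribution to the success probability is thus

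$$\frac w2\pm\frac w2\,\mathbf 1\{\text{the plan uses } V_i \text{ at every } i\in I\}.$$

*The distribution.* Spread weight $8\varepsilon$ uniformly over the families with $|I|=A$, $V_i=\{u_i\}$ and positive sign. For each $b$, spread weight $8\varepsilon|\lambda_b|$ uniformly over the families with $|I|=b$, $V_i$ the complement of $\{u_i\}$, and sign opposite to that of $\lambda_b$.

By (2), the families have total probability at most $8\varepsilon(A+2)\le\tau$. Their terms $w/2$ sum to some $f_0\le6\varepsilon$. Let $t=1-\tau=T_a-\gamma\ge8\varepsilon$. Give probability $t-2\varepsilon-f_0$ to a state that accepts everything. Give the remaining probability, which is nonnegative, to a state that rejects all actions at step $n$ and none earlier.

Suppose that a plan agrees with $u$ at exactly $r$ of the first $n'$ steps. Its success probability is $t-2\varepsilon+4\varepsilon\phi(r)$, where

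$$\phi(r)=\binom{n'}r^{-1}\left[\binom{n'-A}{r-A}-\sum_b\lambda_b\binom{n'-b}r\right].$$

The polynomial $f(b)=\binom{n'-b}r$ has degree $r$, and $\nabla^Af(0)=\binom{n'-A}{r-A}$. By (1), $\phi(r)=0$ for $r\le d$. Also $\phi(n')=1-\lambda_0\ge3/4$.

So a plan that follows $u$ has adequacy at least $T_a+\varepsilon$. Every plan with at most $d$ agreements has adequacy $T_a-2\varepsilon$. All such plans have one and the same distribution of reports, which does not depend on $u$.

*The count.* Choose $u$ uniformly, and simulate the procedure on reports from that common distribution. The at most $N+1$ plans that it executes or returns are then independent of $u$. The probability that any of them has more than $d$ agreements is at most $(N+1)\binom{n'}{d+1}m^{-(d+1)}$. Outside this event the simulation can be coupled with the real run, and the answer is wrong. This proves (A.1).

For (a), take $n'=A$, $d=A-1$ and all $\lambda_b=0$.

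For (b), take $n'=n-1$. If $A\ge A_0$, use Lemma 5. Otherwise $A=n'$, and we use the choice made for (a). In both cases $d+1\ge c_0\sqrt{An'}$, and $A\ge\min\{n/2,R/16\}$. Since $\binom{n'}{d+1}\le n^{d+1}\le m^{(d+1)/2}$, (A.1) gives the claim. □

### Proof of Lemma 6

Label the blocks $l<i$ independently. Each label $j\in\{1,\dots,s\}$ has probability $\rho$, and label $0$ has the remaining probability. Let $Y_j$ be the product of the $y_l$ over blocks labelled $j$. For $j\ge1$, let $T_j$ be the product of the $t_l^j$ over the same blocks. Then

$$\Delta_i:=\sum_J(-1)^{|J|}h_i(J)=\mathbb E\Bigl[Y_0\prod_{j=1}^s(Y_j-T_j)\Bigr],\qquad Z=\sum_iv_i\bigl(h_i(\emptyset)-\Delta_i\bigr).$$

Only indices with $y_i=0$ contribute to $Z$. At $i=i_1$ every $Y_j$ is $1$, so the term is $v_{i_1}\chi$ with $\chi=1-\mathbb E\prod_j(1-T_j)$. This $\chi$ has the stated properties.

Now suppose that $y$ has $b\ge1$ zeros before $i$. Then $h_i(\emptyset)=0$. The product inside $\Delta_i$ has absolute value at most $1$, and it vanishes unless all $b$ zeros have nonzero labels. The zeros other than $i_1$ have nonzero labels with probability $4^{-(b-1)}$.

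Condition on all labels except that of $i_1$, and let $Y'_j,T'_j$ be the products with $i_1$ omitted. Giving $i_1$ the label $j$ yields a nonzero product only if $T'_j=1$ and $Y'_{j'}\ne T'_{j'}$ for every other $j'\ge1$. If some index $j'\ge1$ has $Y'_{j'}=T'_{j'}$, then $j=j'$ is the only possibility. Otherwise $j$ must satisfy $Y'_j=0$, which leaves at most $b-1$ possibilities.

Hence $|\Delta_i|\le b\rho\,4^{-(b-1)}$. Each $b$ corresponds to at most one contributing index, and these bounds sum to at most $2\rho=1/(2s)$. □

### Proof of Lemma 7

We have $25\sqrt{ks\ln2s}\le D<k$. This implies $s\le D/400$ and $k\le D^2/400$, and therefore

$$2k\,2^s\le e^{D/2}.\tag{A.2}$$

Let $\kappa=D/(e^2k)$. Let $\mathcal C$ be the circle $|z-\frac12|=\frac12$, and $\mathcal C_0$ its arc $|1-z|\le\kappa$. On that arc,

$$\Bigl|\sum_{r\ge D}G_r(1-z)^r\Bigr|\le k2^s\sum_{r\ge D}\Bigl(\frac{ek\kappa}r\Bigr)^r\le2k2^se^{-D}\le e^{-D/2}.\tag{A.3}$$

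Let $\omega$ be harmonic measure on $\mathcal C$ as seen from $\rho$. Let $\Phi$ be the outer function in the disc with boundary modulus $e^{D/2}$ on $\mathcal C_0$ and $(1+|z|)^{-s}$ elsewhere. It is bounded and analytic, and $\ln|\Phi(\rho)|=\int\ln|\Phi|\,d\omega$; see [5].

The map $z\mapsto z/(1-z)$ takes the disc to the right half-plane. On the boundary, write the image as $i\zeta$ with $\zeta$ real. Then $|z|\le\min\{1,|\zeta|\}$ and $|1-z|\le1/|\zeta|$. Under $\omega$, the variable $\zeta$ has the Cauchy distribution of scale $\rho'=\rho/(1-\rho)\in[1/(4s),1/(3s)]$. Consequently

$$\omega(\mathcal C_0)\ge\frac2\pi\arctan(\rho'\kappa)\ge\frac{\kappa}{8s},\qquad s\int|z|\,d\omega\le\frac{s\rho'}\pi\bigl(\ln(1+\rho'^{-2})+2\bigr)\le\ln2s.$$

It follows that

$$\ln|\Phi(\rho)|\ge\frac{D^2}{16e^2ks}-\ln2s\ge4\ln2s,$$

so $|\Phi(\rho)|\ge16s^2$.

Poisson's formula for bounded analytic functions gives

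$$(1-\rho)^2G(\rho)\Phi(\rho)=\int(1-z)^2G(z)\Phi(z)\,d\omega.$$

Replace $G$ in the integral by its terms of degree less than $D$ on $\mathcal C_0$, and by zero elsewhere. By (A.3) and the hypothesis on $G$, the integrand changes by at most $4$. Thus the weights

$$w_r=\operatorname{Re}\frac1{(1-\rho)^2\Phi(\rho)}\int_{\mathcal C_0}(1-z)^{r+2}\Phi(z)\,d\omega$$

give an error of at most $8/|\Phi(\rho)|\le1/(2s^2)$. Finally, $|w_r|\le e^{D/2}\kappa^r/s$ and $(1+2\kappa)^k\le e^{D/2}$. Together these give the stated bound on the weights. □

### Proof of Lemma 8

Fix the problem, the anchors, and a survivor $\sigma$ that offers a plan. An *observable* is the indicator that a specified member of $\mathcal Q$ gives a specified report. We first construct a number $E$ with three properties.

1. $E$ is a linear combination of observables. Its coefficients do not depend on the hidden part, and their absolute values sum to at most $Be^{2D}$.
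2. $E=0$ if every $v_i$ is zero.
3. If the rounded plan fails, then $|E-v_{i_1}\chi|\le1/s\le\eta$, with $\chi$ as described in Lemma 6.

The witness $v_i$ is a sum of at most $2B$ indicators. For each step of block $i$, one says that the earlier rounded actions of the block are ok and $a^-$ is high. The other says that they are ok and $a^+$ is low. Multiply such an indicator by one bit, $y_l$ or $t_l^j$, for each block $l<i$. The result is the indicator of a report of the corresponding spliced plan.

If $D=k$, all these plans lie in $\mathcal Q$. We take $E=\sum_iv_i\prod_{l<i}y_l$ and $\chi=1$, and the three properties hold.

Suppose now that $D<k$. Let $\rho'=\rho/(1-\rho)$, and define

$$q_l^J=y_l+\rho'\sum_{j'\in J}(t_l^{j'}-y_l),$$

$$G^j(z)=\sum_iv_i\sum_{J\subseteq\{1,\dots,j-1\}}(-1)^{|J|}\prod_{l<i}\bigl(zt_l^j+(1-z)q_l^J\bigr).$$

Each $q_l^J$ is a convex combination of bits, since $s\rho'\le1/3$. Sorting the sets in the definition of $Z$ by their largest element gives $Z=\sum_{j=1}^sG^j(\rho)$.

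*Coefficients.* The coefficient $G^j_r$ of $(1-z)^r$ is a signed sum of at most $k2^s\binom kr$ terms of the form

$$v_i\prod_{l\in I}(q_l^J-t_l^j)\prod_{l<i,\ l\notin I}t_l^j,\qquad I\subseteq\{1,\dots,i-1\},\ |I|=r.$$

Each term has absolute value at most $1$. Each also expands into indicators of reports, with total weight at most $2B\,2^r$. The plans involved can be taken to follow anchor $j$ outside $I\cup\{i\}$. For $r<D$ they therefore lie in $\mathcal Q$.

*Values on the circle.* Let $|z-\frac12|=\frac12$ and $z\ne1$, so that $|z|^2+|1-z|^2=1$. For a bit $x$ put $f_l(x)=zt_l^j+(1-z)x$. Label the blocks $l<i$ independently, giving each label $1,\dots,j-1$ probability $\rho'$ and label $0$ the rest. The sum over $J$ in $G^j$ equals

$$\mathbb E\Bigl[P_0\prod_{1\le j'<j}(P_{j'}-Q_{j'})\Bigr].$$

Here $P_{j'}$ and $Q_{j'}$ are the products of $f_l(y_l)$ and of $f_l(t_l^{j'})$ over the blocks labelled $j'$.

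The pair $(f_l(1),f_l(0))$ is either $(1,z)$ or $(1-z)\cdot(1,0)$. Remove from $P_{j'}$ and $Q_{j'}$ their common factors $1-z$, which have modulus at most $1$. What remains of each is either $1$ or of modulus at most $|z|$. Hence $|P_{j'}-Q_{j'}|\le1+|z|$.

If $y$ has $b$ zeros before $i$, each of them receives label $0$ with probability at least $1/2$. So $\mathbb E|P_0|\le((1+|z|)/2)^b$. At most one index $i$ with $v_i=1$ corresponds to each $b\ge0$. Therefore

$$|G^j(z)|\le\frac{2(1+|z|)^s}{1-|z|}\le\frac{4(1+|z|)^s}{|1-z|^2}.$$

Lemma 7 thus applies to each $G^j$. Set $E=\sum_j\sum_{r<D}w_rG^j_r$. Its total weight is at most $s\cdot2Bk2^s\cdot e^D/s$, which is at most $Be^{2D}$ by (A.2). Property 2 is immediate. Property 3 follows from $|E-Z|\le1/(2s)$ and Lemma 6.

*The estimate.* There are at most $m^{k-1}$ groups, and only one in a serial domain. Each anchor accounts for at most $\binom kD\nu^{BD}$ members of $\mathcal Q$.

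If $\sigma$ refuses the problem, let $X_\sigma=\alpha-\beta$, its exact loss. Otherwise let $X_\sigma$ be $|\mathcal Q|$ times the coefficient in $E$ of the observed plan and report. Then $|X_\sigma|\le U$, and its mean over the choice of the executed plan is $E$.

Let $F$ indicate that the actual plan of $\sigma$ fails. If $F=0$, every $v_i$ is zero. Properties 2 and 3 therefore give $E\le(1+\eta)F$. This proves (a).

*The average charge.* Keep the problem fixed, and let $\sigma$ be uniform in $S$. Define three indicators, all taken to be zero when $\sigma$ refuses, as are $E$ and $F$.

- $\tilde F$: the rounded plan fails.
- $\mathrm{amb}$: at some step, $a^-$ and $a^+$ have different verdicts.
- $\mathrm{miss}$: the rounded plan fails, and every anchor of its group fails in a strictly earlier block.

When $\mathrm{amb}=0$, we have $\tilde F=F$ and $v_i=1-y_i$ for all $i$. Properties 2 and 3 give

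$$E\ge(1-\eta)\tilde F-\mathrm{miss}-\mathrm{amb},\qquad \tilde F\ge F-\mathrm{amb}.$$

A verdict function changes across at most two gaps of a menu. So at most $2N_e/g$ survivors are ambiguous on the edge $e$. Since $\sum_eN_e\le n|S|$, we get $\mathbb E\,\mathrm{amb}\le2n/g\le\varepsilon/80$.

Given its group, the rounded plan of $\sigma$ and the $s$ anchors are independent and identically distributed. At most one of these $s+1$ plans can fail strictly later than all the others, and in that case all of them fail. By symmetry, $\mathbb E\,\mathrm{miss}\le\mathbb E\tilde F/(s+1)\le\eta\,\mathbb E\tilde F$.

Hence $\mathbb E E\ge(1-2\eta)\mathbb EF-\varepsilon/40$. Adding the refusals and averaging over problems proves (b). □

### Proof of Theorem 9

*Correctness.* Every round that does not leave the loop multiplies $|S|$ by at most $1-\varepsilon/40$. So at most $K$ rounds perform experiments.

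By Hoeffding's inequality and a union bound, with probability at least $1-\delta/4$ every mean computed in the loop is within $\varepsilon/40$ of its charge. With probability at least $1-\delta/4$, every final measurement is within $\varepsilon/4$ of its loss. Assume both events. Then any schema returned has loss at most $\tau+\varepsilon$, which is the first requirement of Definition 2.

Suppose that some schema has adequacy at least $T_a+\varepsilon$. By Definition 3, with probability at least $1-\delta/4$ the initial list contains a schema of loss at most $\tau$. By Lemma 8(a), its charge is always at most $\tau+\varepsilon/40$, so it is never removed. The algorithm therefore leaves the loop with $S$ nonempty.

In the last round, all but a fraction $\varepsilon/40$ of the survivors have charge at most $\tau+3\varepsilon/40$, and every charge is at most $2$. So $\bar c\le\tau+5\varepsilon/40$. Lemma 8(b) gives

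$$(1-2\eta)\bar\ell\le\tau+6\varepsilon/40.$$

Since $\eta\tau=\varepsilon/40$ and $\eta\le1/40$, it follows that $\bar\ell\le\tau+\varepsilon/4$.

By Markov's inequality, at least a fraction $\varepsilon/6$ of the survivors have loss at most $\tau+\varepsilon/2$. With probability at least $1-\delta/4$, one of them is among the $h$ drawn. It passes the final test, so a schema is returned. The four exceptional events have total probability at most $\delta$.

*Sample complexity.* The number of problems drawn is

$$O\left(\frac1\Theta\ln\frac2\delta+\frac{U^2}{\varepsilon^3}\ln^2\frac{2P}{\varepsilon\delta}\right).$$

We have $\ln P=O(\ln(2/(p\Theta\delta)))$, $s=O(1/\varepsilon)$, $\nu=O(\mu)$ and $D=O(\min\{k,\sqrt{kL}\})$. It remains to bound $U/s$.

In a serial domain take $B=1$. Then $U/s\le n^D\nu^De^{2D}=(n\mu)^{O(\min\{n,\sqrt{nL}\})}$.

In a general domain, $\binom kD\le2^k$ gives $U/s\le\mu^{O(k+BD)}$. If $L\ge n$, take $B=1$, so that $k+BD\le2n$. Otherwise take $B=\lceil(n/L)^{1/3}\rceil$. Then $k=O(n^{2/3}L^{1/3})$ and $BD=O(\sqrt{nBL})=O(n^{2/3}L^{1/3})$. Squaring these bounds gives the two values of $H$. □

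### Proof of Corollary 10

With the stated constants fixed, $R$ is proportional to $1/\varepsilon$ and $\ln(1/p)=n\ln m$. Part (a) follows from the general bound of Theorem 9 and from Theorem 4(a). Part (b) follows from the serial bound, in which $nm\le m^2$, and from Theorem 4(b). □
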